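\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Com}{\mathbb{C}}
\newcommand{\Dom}{\operatorname{dom}}

\begin{document}

\title{Bounding Dirac eigenvalues with a constant spinor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the mass-dependent upper bound of Antunes, Bento
and Krej\v{c}i\v{r}\'{\i}k for the lowest positive eigenvalue of the Dirac
operator on a rectangle with infinite-mass boundary conditions.
The trial function is a product of two sines times a constant spinor,
and its Rayleigh quotient is read off from the addition formula for the sine.
Neither the formula for the quadratic form of the squared operator
nor the one-dimensional Dirac operator is needed.
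The same argument covers parallelograms.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Prologue}
The fundamental mode of a rectangular drum is a product of two sines.
A relativistic particle in a rectangular box has no such mode,
because each wall forces the spinor to point in a different direction.
A trial function, however, may keep the direction demanded by one wall
and vanish on the other three.
This note shows that a product of two sines then becomes useful again.

\subsection{The problem}
Given a mass $m\geq0$ and a bounded open convex polygon
$\Omega\subset\Real^2$ with outward unit normal $n=(n_1,n_2)$,
consider the Dirac operator
\begin{equation}\label{operator}
  H=\begin{bmatrix}
    m & -i(\partial_1-i\partial_2)\\
    -i(\partial_1+i\partial_2) & -m
  \end{bmatrix}
  \qquad\text{in}\qquad L^2(\Omega;\Com^2).
\end{equation}
Its domain $\Dom H$ consists of all $u\in H^1(\Omega;\Com^2)$
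obeying the infinite-mass condition
\begin{equation}\label{bc}
  u_2=i(n_1+in_2)u_1 \qquad\text{on}\qquad \partial\Omega.
\end{equation}
We write $\lambda_1(\Omega)$ for the lowest positive eigenvalue,
and $\lambda_1(a,b)$ if $\Omega$ is a rectangle of sides $a$ and~$b$.

Briet and Krej\v{c}i\v{r}\'{\i}k~\cite{BK} showed that the variables
do not separate in rectangles and that
$\lambda_1(a,b)^2-m^2\leq(\pi/a)^2+(\pi/b)^2$.
They also conjectured that the square is the minimising rectangle
of given area or perimeter. This was supported numerically by
Antunes, Bento and Krej\v{c}i\v{r}\'{\i}k~\cite{ABK}, and a proof appears in
a recent preprint of Krej\v{c}i\v{r}\'{\i}k, Lotoreichik and
Sannipoli~\cite{KLS}.

Our subject is the theorem proved in \cite[Thm.~3.5]{ABK},
restated as Theorem~\ref{Thm} below.
It says that either of the two numbers~$\pi$ in the bound of~\cite{BK}
may be replaced by a smaller, mass-dependent one.
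The proof in~\cite{ABK}, which is the only earlier proof we know of,
starts from the Rayleigh--Ritz principle for~$H^2$ and then uses:
\begin{itemize}
\item[\textbf{(I1)}] the identity
$\|Hu\|^2=\|\nabla u\|^2+m^2\|u\|^2+m\int_{\partial\Omega}|u|^2$
on $\Dom H$ (see \cite[Sec.~2 and App.~A]{Vu} for a derivation
that deals with the corners);
\item[\textbf{(I2)}] the solution of the spectral problem
for the Dirac operator on an interval~\cite{BBKO},
together with a unitarily equivalent operator for the second direction;
\item[\textbf{(I3)}] the one-dimensional version of \textbf{(I1)},
matched with it through Fubini's theorem.
\end{itemize}

\subsection{The results}
We prove the theorem, for all $m\geq0$ and $a,b>0$,
from the same starting point and without any of
\textbf{(I1)}--\textbf{(I3)}.
There are two steps. First, if $u$ is a real function~$f$ times the
constant unit spinor admitted by a side with normal~$e$, then
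$|Hu|=|\nabla f+mfe|$ at every point.
Second, on the appropriate sine, $\partial_1+m$ acts as a multiple
of a reflection. Neither step involves an integration by parts
or a differential equation to be solved.
As a by-product, the bound holds for parallelograms.

Several ideas come from earlier work.
A constant spinor times the Dirichlet ground state
is the trial function of~\cite{BK}.
Keeping the Dirichlet profile in one variable only
is Le~Treust's idea, on which the proof in~\cite{ABK} is built.
In \cite[Sec.~2.3]{KLS}, spinors are expanded in the directions admitted
by two opposite sides, and the mass-dependent number is identified through
a Dirichlet--Robin problem, in order to obtain \emph{lower} bounds.
Our sine is the ground state of that problem.
What we add is that a single one of those directions suffices
for the upper bound, and that it makes the computation pointwise.
Scalar criteria of a different and deeper kind can be found in
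\cite{ABLO}, \cite{Duran} and \cite[Prop.~4.1]{KLS}; we do not use them.

\subsection{The structure}
Section~\ref{Sec.method} recalls the setting and carries out the first step.
The second step and the extension to parallelograms
are in Section~\ref{Sec.rect}.

\subsection{Epilogue}
An extension to all quadrilaterals, in terms of area and perimeter,
is conjectured in \cite[Conj.~3.17]{ABK}.
Our bound for parallelograms involves the two widths instead,
and it does not settle that conjecture.

\section{The scalar method}\label{Sec.method}

\subsection{Preliminaries}
This subsection is standard background, taken for granted in~\cite{ABK}.
The only result on Dirac operators that we quote is the one needed
to speak of~$\lambda_1$: on a bounded convex polygon,
$H$ is self-adjoint on the domain given above~\cite{LO}.
The spectrum is discrete by Rellich's theorem.
It is symmetric about zero, since
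$(u_1,u_2)\mapsto(\bar u_2,\bar u_1)$ preserves~\eqref{bc}
and anticommutes with~$H$, and it does not contain zero.%
\footnote{This does not depend on \textbf{(I1)} either.
Put $D=\partial_1+i\partial_2$. If $Hu=0$, then $Du_1=imu_2$ and
$D\bar u_2=im\bar u_1$, so $D(u_1\bar u_2)=im|u|^2$.
The divergence theorem and~\eqref{bc} give
$m\|u\|^2=-\int_{\partial\Omega}|u_1|^2$, so both sides vanish.
Hence $u_1$ and $\bar u_2$ are holomorphic with zero trace, and $u=0$.}
Expanding in eigenfunctions gives the Rayleigh--Ritz inequality
\begin{equation}\label{RR}
  \lambda_1(\Omega)\,\|u\|\leq\|Hu\|
  \qquad\text{for all}\qquad u\in\Dom H.
\end{equation}
Here and below, $\|\cdot\|$ is the $L^2$-norm over~$\Omega$.

\subsection{The method}
Along one side of the polygon, condition~\eqref{bc} has constant
coefficients. This turns~\eqref{RR} into an inequality for scalar functions.

\begin{lemma}\label{Lem}
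Let $\Gamma$ be a side of~$\Omega$ with outward unit normal $e=(e_1,e_2)$.
If $f\in C^1(\overline\Omega)$ is real-valued and vanishes
on all the other sides, then
\begin{equation}\label{scalar}
  \lambda_1(\Omega)\,\|f\|\leq\|\nabla f+mfe\|.
\end{equation}
\end{lemma}

\begin{proof}
Put $\omega=e_1+ie_2$ and $g=(\partial_1+i\partial_2)f+m\omega f$,
so that $|g|=|\nabla f+mfe|$.
Since $f$ is real and $|\omega|=1$, \eqref{operator} shows that
\[
  u=\begin{bmatrix} f\\ i\omega f\end{bmatrix}
  \qquad\text{satisfies}\qquad
  Hu=\begin{bmatrix} \omega\bar g\\ -ig\end{bmatrix}.
\]
Condition~\eqref{bc} holds on~$\Gamma$ because $n=e$ there,
and on the other sides because $u=0$ there.
Now insert $|u|^2=2f^2$ and $|Hu|^2=2|g|^2$ into~\eqref{RR}.
\end{proof}

\section{Rectangles}\label{Sec.rect}

\subsection{The upper bound}
The function $\nu\mapsto-\nu\cot\nu$ increases from $0$ to $\infty$
on $[\frac\pi2,\pi)$. For $\mu\geq0$, let $\nu_1(\mu)$ be the unique
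solution in this interval of
\begin{equation}\label{implicit}
  -\nu\cot\nu=\mu.
\end{equation}
This is the number defined in~\cite{ABK}: for $\mu>0$ the equation reads
$\tan(\nu)/\nu=-1/\mu$, and $\nu_1(0)=\frac\pi2$.

\begin{theorem}[\cite{ABK}]\label{Thm}
Let $m\geq0$ and $a,b>0$. Then
\begin{equation}\label{bound}
  \lambda_1(a,b)^2-m^2\leq\min\left\{
  \left(\frac{\nu_1(ma)}{a}\right)^2+\left(\frac{\pi}{b}\right)^2,\
  \left(\frac{\pi}{a}\right)^2+\left(\frac{\nu_1(mb)}{b}\right)^2
  \right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Omega=(0,a)\times(0,b)$ and $k=\nu_1(ma)/a$.
By~\eqref{implicit}, $m=-k\cot(ka)$, whence $k/\sin(ka)=\sqrt{k^2+m^2}$.
The addition formula for the sine therefore gives
\begin{equation}\label{reflection}
  k\cos(ks)+m\sin(ks)=\sqrt{k^2+m^2}\,\sin\bigl(k(a-s)\bigr),
  \qquad s\in\Real.
\end{equation}
The function
\[
  f(x_1,x_2)=\sin(kx_1)\,\sin(\pi x_2/b)
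\]
vanishes on every side except $x_1=a$, where the normal is $e=(1,0)$.
By~\eqref{reflection}, $\partial_1f+mf$ is $\sqrt{k^2+m^2}$ times
the mirror image $f(a-x_1,x_2)$, which has the same norm as~$f$.
Also $\|\partial_2f\|=\frac{\pi}{b}\|f\|$, because $\sin^2$ and $\cos^2$
have the same integral over $(0,\pi)$. Thus Lemma~\ref{Lem} yields
\[
  \lambda_1(a,b)^2
  \leq\frac{\|\partial_1f+mf\|^2+\|\partial_2f\|^2}{\|f\|^2}
  =m^2+k^2+\left(\frac{\pi}{b}\right)^2.
\]
This is the first bound in~\eqref{bound}.
The second is the same computation with $(x_1,a)$ and $(x_2,b)$
interchanged and $e=(0,1)$.
\end{proof}

For comparison, the trial function of~\cite{ABK} is,
in our coordinates and up to a constant factor,
\[
  \left(\sin(kx_1)\begin{bmatrix}1\\ i\end{bmatrix}
  +\sin\bigl(k(a-x_1)\bigr)\begin{bmatrix}1\\ -i\end{bmatrix}\right)
  \sin(\pi x_2/b).
\]
Both summands are required to form an eigenfunction of the
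one-dimensional Dirac operator.
The proof above shows that the first alone gives the same bound.

\subsection{From rectangles to parallelograms}
The right angles are not essential to the argument.

\begin{theorem}
Let $m\geq0$, and let $\Omega$ be a parallelogram whose pairs of opposite
sides lie on lines at distances $a$ and~$b$.
Then $\lambda_1(\Omega)^2-m^2$ does not exceed
the right-hand side of~\eqref{bound}.
\end{theorem}

\begin{proof}
After a translation, $\Omega=\{0<s<a,\ 0<t<b\}$, where
$s=e\cdot x$ and $t=e'\cdot x$ for two linearly independent
unit vectors $e,e'$.
Take $f=\sin(ks)\sin(\pi t/b)$ with $k$ as before.
It vanishes on every side except $s=a$, where the normal is~$e$.
By~\eqref{reflection},
\[
  \nabla f+mfe
  =\sqrt{k^2+m^2}\,\sin\bigl(k(a-s)\bigr)\sin(\pi t/b)\,e
  +\frac{\pi}{b}\,\sin(ks)\cos(\pi t/b)\,e'.
\]
The map $x\mapsto(s,t)$ has constant Jacobian, so the two terms have norms
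$\sqrt{k^2+m^2}\,\|f\|$ and $\frac{\pi}{b}\|f\|$ as above.
They are orthogonal in $L^2(\Omega;\Real^2)$, since
$\int_0^b\sin(\pi t/b)\cos(\pi t/b)\,\mathrm{d}t=0$.
Lemma~\ref{Lem} gives the first bound,
and interchanging $(e,a)$ with $(e',b)$ gives the second.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ABLO}
P.~R.~S. Antunes, R.~D. Benguria, V.~Lotoreichik and T.~Ourmi\`eres-Bonafos,
\emph{A variational formulation for Dirac operators in bounded domains.
Applications to spectral geometric inequalities},
Comm. Math. Phys. \textbf{386} (2021), 781--818.

\bibitem{ABK}
P.~R.~S. Antunes, F.~Bento and D.~Krej\v{c}i\v{r}\'{\i}k,
\emph{Numerical optimisation of Dirac eigenvalues},
arXiv:2403.18556 (2024).

\bibitem{BBKO}
W.~Borrelli, Ph.~Briet, D.~Krej\v{c}i\v{r}\'{\i}k and T.~Ourmi\`eres-Bonafos,
\emph{Spectral properties of relativistic quantum waveguides},
Ann. Henri Poincar\'e \textbf{23} (2022), 4069--4114; arXiv:2101.04009.

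\bibitem{BK}
Ph.~Briet and D.~Krej\v{c}i\v{r}\'{\i}k,
\emph{Spectral optimisation of Dirac rectangles},
J. Math. Phys. \textbf{63} (2022), 013502; arXiv:2103.08881.

\bibitem{Duran}
J.~Duran,
\emph{Eigenvalue bounds for quantum dot Dirac operators},
arXiv:2605.30228 (2026).

\bibitem{KLS}
D.~Krej\v{c}i\v{r}\'{\i}k, V.~Lotoreichik and R.~Sannipoli,
\emph{The square is the optimal Dirac rectangle},
arXiv:2612.22194 (2026).

\bibitem{LO}
L.~Le~Treust and T.~Ourmi\`eres-Bonafos,
\emph{Self-adjointness of Dirac operators with infinite mass boundary
conditions in sectors},
Ann. Henri Poincar\'e \textbf{19} (2018), 1465--1487; arXiv:1707.04000.

\bibitem{Vu}
T.~Vu,
\emph{Spectral inequality for Dirac right triangles},
arXiv:2302.13040 (2023).

\end{thebibliography}

\end{document}
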